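\documentclass[prx,onecolumn,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\rhom}{\rho_{\rm m}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Limits of coordination cascades on regular networks: an equal-area rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In binary coordination games with independent, identically distributed thresholds, the size of the adoption cascade on a random regular graph is read from the smallest fixed point of a scalar recursion. We ask how much larger the cascade can be on other networks of the same degree $K$. The answer depends on the fixed point selected by an equal-area rule. If the selected point is unique and agents adopt spontaneously with positive probability, it gives exactly the largest asymptotic cascade size on locally tree-like $K$-regular networks, and spatially coupled networks attain it. If the rule does not select full adoption, then on every finite $K$-regular network, whatever its cycles, the expected fraction of agents left out is bounded away from zero. This determines, for every $K\geq3$, the infimum of the densities of random seeds with which the strict majority rule can activate all but a vanishing fraction of a $K$-regular graph. For Gaussian thresholds with mean $\mu$ and standard deviation $\sigma>0$, the supremum of the cascade size over all $K$-regular networks jumps at exactly $\mu=1/2-1/(2K)$, provided that $K\geq4$ and $\sigma$ is small enough, or that $\sigma<1/\sqrt{2\pi}$ and $K$ is large enough.
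\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Whether a few spontaneous adopters can carry a whole population to a new convention is a basic question about coordination on networks \cite{morris,watts}. On sparse random graphs it is answered by a recursion on the tree \cite{dhar,gleeson,balogh,lelargeD}. Dall'Asta \cite{dallasta} compared the region where this recursion predicts a global cascade with the region where the efficient equilibrium is stochastically stable, and found a wide interval between their boundaries. On random regular graphs of degree $K=4$, with Gaussian thresholds of mean $\mu$ and standard deviation $\sigma=0.1$, cascades stop at $\mu\approx0.3$, whereas stochastic stability persists up to $\mu=1/2$. In between, best response can be trapped in equilibria of low coordination. It is natural to ask how much of this interval is imposed by the game and the degree, and how much by the choice of a random graph. Morris' bound of $1/2$ \cite{morris} concerns identical thresholds, and P\k{e}ski's extension to heterogeneous agents \cite{peski} concerns large degrees. At fixed degree the answer was, to our knowledge, not known in general even for the majority rule with random seeds \cite{rapaport,mitsche}.

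We show that the answer is governed by the potential of the game with all thresholds rounded up to integers, whose maximum on tree-like graphs obeys an equal-area rule. Using spatial coupling, an idea from coding theory \cite{kudekar,hassani,walzer}, we construct regular networks on which the cascade reaches the equal-area solution without outside intervention. We then prove that no locally tree-like network does better, and that no regular network at all can complete the cascade beyond the equal-area point. The last statement rests on a Bethe-type bound for the disorder-averaged potential, valid on every finite regular graph. In the example above, more than $99.98\%$ of the agents can be made to adopt for every $\mu<3/8$. For $\mu>3/8$, the expected fraction of adopters is below $0.02\%$ on all large tree-like networks of degree $4$, and below $89.5\%$ on every network of degree $4$.

Section~\ref{sec:model} introduces the model and the rounded potential. Section~\ref{sec:tree} treats locally tree-like networks, and Sec.~\ref{sec:all} treats arbitrary regular networks, with applications to bootstrap percolation and Gaussian thresholds. Section~\ref{sec:concl} lists what remains open. Earlier work is reviewed in App.~\ref{app:lit}, and the three longer proofs occupy Apps.~\ref{app:lower}--\ref{app:coupled}.

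\section{The coordination model and its rounded potential}\label{sec:model}

Let $\G=(\mathcal V,\mathcal E)$ be a finite simple $K$-regular graph with $N$ nodes and $K\geq3$. Agent $i$ best responds with action $1$ when at least $K\theta_i$ of her neighbours play $1$. The thresholds $\theta_i$ are i.i.d.\ and independent of the graph. Only the integers $r_i=\lceil K\theta_i\rceil$ matter, and we truncate them to $\{-1,\dots,K+1\}$, which changes no best response. Unless a particular law is specified, $r_i$ may have any finitely supported law on the integers.

Agents with $r_i\leq0$ are \emph{seeds}. Starting from the seeds, activate repeatedly any agent $i$ with at least $r_i$ active neighbours. The final active set $\A$ is the minimal Nash equilibrium: it is the outcome of best response from the profile $\vec 0$, and its agents play $1$ in every pure equilibrium. The cascade size is $\rhom=\E[|\A|/N]$, where the average includes the graph if the graph is random. A sequence of graphs is \emph{locally tree-like} if, for every $R$, the expected fraction of nodes whose ball of radius $R$ contains a cycle tends to zero.

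Let $B_m(h)$ be a binomial variable with parameters $m$ and $h$, independent of a generic threshold $r$, and write $x_+=\max(x,0)$. For $h\in[0,1]$ define
\begin{equation}\label{eq:defs}
\Phi(h)=\Prob[B_{K-1}(h)\geq r],\qquad
\rho(h)=\Prob[B_K(h)\geq r],\qquad
\Psi(h)=\E\big(B_K(h)-r\big)_+-\frac K2h^2 .
\end{equation}
The cascade equations of Ref.~\cite{dallasta} read $\rhom=\rho(h_0)$, where $h_0$ is the smallest solution of $h=\Phi(h)$. Differentiating the binomial law gives
\begin{equation}\label{eq:area}
\Psi'(h)=K\,[\Phi(h)-h].
\end{equation}
Since $\Psi'(0)\geq0\geq\Psi'(1)$, every maximiser of $\Psi$ is a fixed point of $\Phi$. Two fixed points have the same value of $\Psi$ when the signed area between $\Phi$ and the diagonal, taken from one to the other, vanishes. Maximising $\Psi$ is therefore an equal-area rule. We denote by $h_-$ and $h_+$ the smallest and the largest global maximiser.

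The \emph{rounded potential} of a set $S$ of agents playing $1$ is
\begin{equation}
V(S)=V_r(S)=e(S)-\sum_{i\in S}r_i,\qquad V^*=\max_S V(S),
\end{equation}
where $e(S)$ counts the edges inside $S$. This is the potential of the game with $K\theta_i$ replaced by $r_i$. It is integer-valued and supermodular, that is, $V(S\cup T)+V(S\cap T)\geq V(S)+V(T)$.

\begin{lemma}\label{lem:basic}
On any finite graph with integer thresholds:
\begin{enumerate}
\item[(i)] $V$ has a largest maximiser $S^*=S^*(r)$, and $\A\subseteq S^*$.
\item[(ii)] If $r'\geq r$ coordinatewise and $T\not\subseteq S^*(r)$, then $V_{r'}(T\cap S^*(r))\geq V_{r'}(T)+1$. In particular $S^*(r')\subseteq S^*(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By supermodularity, a union of maximisers is a maximiser. An agent $i\notin S^*$ has fewer than $r_i$ neighbours in $S^*$, since otherwise she could be added to it. Hence the cascade never leaves $S^*$. For (ii), with $S=S^*(r)$,
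\[
V_{r'}(T\cap S)-V_{r'}(T)\geq V_r(T\cap S)-V_r(T)\geq V_r(S)-V_r(T\cup S)\geq1 .\qedhere
\]
\end{proof}

The next two estimates relate $V^*$ to $\Psi$. They are proved in Apps.~\ref{app:lower} and \ref{app:upper}.

\begin{proposition}\label{prop:lower}
On every finite $K$-regular graph, $\E V^*\geq N\max\Psi$.
\end{proposition}

\begin{proposition}\label{prop:upper}
Along every locally tree-like sequence of $K$-regular graphs, $\limsup\E[V^*/N]\leq\max\Psi$.
\end{proposition}

The resulting limit on tree-like graphs is known from the theory of graph orientations \cite{lelargeO,leconte}. The point of Proposition~\ref{prop:lower} is that it needs no assumption on cycles.

\section{Cascades on locally tree-like networks}\label{sec:tree}

A bounded number of rounds of the cascade depends only on a bounded neighbourhood, so every locally tree-like sequence has $\liminf\rhom\geq\rho(h_0)$. Random regular graphs attain this value away from bifurcation points \cite{balogh,lelargeD}. They are thus the least favourable tree-like networks. We now identify the most favourable ones.

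\begin{theorem}\label{thm:coupled}
For every $K\geq3$ there is a locally tree-like sequence of random $K$-regular graphs such that, for every threshold law with $\Prob[r\leq0]>0$,
\[
\liminf\rhom\geq\rho(h_-).
\]
\end{theorem}

The construction and the proof are in App.~\ref{app:coupled}. Agents are placed in large blocks on a two-dimensional torus and linked at random to agents of nearby blocks. Somewhere on the torus a region happens to consist entirely of seeds, and from it a front invades the system. The second dimension lets the front go around the rare regions that would stop it on a line. The graph is chosen without knowledge of the thresholds or of their law.

\begin{theorem}\label{thm:tree}
For every threshold law and every locally tree-like sequence of $K$-regular graphs,
\[
\limsup\rhom\leq\rho(h_+).
\]
\end{theorem}

\begin{proof}
Lower each threshold by one, independently with probability $\eps$. This replaces $\Psi$ by $\Psi+\eps\rho$. Evaluate the new potential on the old maximiser $S^*$. By Lemma~\ref{lem:basic}(i) and Proposition~\ref{prop:lower}, the new expected maximum per agent is at least $\max\Psi+\eps\rhom$. Proposition~\ref{prop:upper} for the new law then gives
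\[
\limsup\rhom\leq\frac{\max(\Psi+\eps\rho)-\max\Psi}{\eps}\leq\rho(h^\eps),
\]
where $h^\eps$ maximises $\Psi+\eps\rho$. As $\eps\to0$, every limit point of $h^\eps$ maximises $\Psi$. The claim follows because $\rho$ is continuous and nondecreasing.
\end{proof}

In particular, \emph{if seeds have positive probability and $\Psi$ has a unique maximiser $h^*$, the largest asymptotic cascade size on locally tree-like $K$-regular networks is exactly $\rho(h^*)$.}

\section{Cascades on arbitrary regular networks}\label{sec:all}

Theorem~\ref{thm:tree} does not extend literally to graphs with short cycles. For example, let $K=3$, with $r=0$ with probability $p$ and $r=2$ otherwise. For small $p$ we have $h_+=p/(1-p)$ and $\rho(h_+)=p+3p^2+O(p^3)$, while the complete bipartite graph on $3+3$ nodes has $\rhom=p+4p^2+O(p^3)$. Short cycles cannot, however, complete a cascade that the equal-area rule leaves incomplete.

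\begin{theorem}\label{thm:all}
For every threshold law and every finite $K$-regular graph,
\[
1-\rhom\geq\frac2K\,\big[\max\Psi-\Psi(1)\big].
\]
\end{theorem}

\begin{proof}
Replacing $r$ by $\min(r,K)$ leaves $\Psi$ unchanged and can only enlarge $\A$, so assume $r\leq K$. Then $\E V(\mathcal V)=N(K/2-\E r)=N\Psi(1)$. At least $K(N-|S^*|)/2$ edges meet the complement of $S^*$, and therefore
\begin{equation}\label{eq:deficit}
V^*-V(\mathcal V)\leq\sum_{i\notin S^*}\Big(r_i-\frac K2\Big)\leq\frac K2\,\big(N-|\A|\big).
\end{equation}
Take expectations and apply Proposition~\ref{prop:lower}.
\end{proof}

\subsection{Results for bootstrap percolation}

In $k$-neighbour bootstrap percolation, each agent is a seed ($r=0$) with probability $p$ and has $r=k$ otherwise. The strict majority rule is the case $k=\lfloor K/2\rfloor+1$.

\begin{corollary}\label{cor:boot}
Let $K/2<k\leq K-1$ and
\begin{equation}\label{eq:pstar}
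p^*(K,k)=1-\inf_{0<x\leq1}\frac{Kx^2}{2\,\E\big(B_K(x)-K+k\big)_+}.
\end{equation}
If $p<p^*$, there is $c=c(K,k,p)>0$ such that on every $K$-regular graph at least $cN$ agents remain inactive with probability at least $1-e^{-cN}$. If $p>p^*$, there is a sequence of $K$-regular graphs on which the active fraction tends to $1$ in probability.
\end{corollary}

\begin{proof}
We have $1-\Phi(1-x)=(1-p)\Prob[B_{K-1}(x)\geq K-k]$. Integrating \eqref{eq:area},
\[
\Psi(1-x)-\Psi(1)=(1-p)\,\E\big(B_K(x)-K+k\big)_+-\frac K2x^2 .
\]
For $p>p^*$ this is negative for all $x>0$. Then $h_-=1$ and $\rho(h_-)=1$, so Theorem~\ref{thm:coupled} applies. For $p<p^*$ it is positive for some $x$, so the left side of \eqref{eq:deficit} has mean at least a constant times $N$. Changing one threshold changes that quantity by at most $K$, and the bounded differences inequality concludes the proof.
\end{proof}

For $k=K-1$ the infimum is approached as $x\to0$ and $p^*=(K-2)/(K-1)$. This includes the value $1/2$ found for cubic graphs in Ref.~\cite{rapaport}. For the majority rule in degree $5$, the inverse of the ratio in \eqref{eq:pstar} is $4x-4x^2+\frac65x^3$. It is largest at $x=(10-\sqrt{10})/9$, which gives
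\[
p^*(5,3)=\frac{5+\sqrt{10}}{40}\approx0.204 .
\]
The threshold of the random $5$-regular graph is approximately $0.275$ \cite{balogh}.

\subsection{Results for Gaussian thresholds}

Let $\theta=\mu+\sigma Z$, with $Z$ standard normal and $\sigma>0$, as in Ref.~\cite{dallasta}. Some agents now never adopt, so complete cascades are impossible. The relevant boundary can nevertheless be located exactly, thanks to a symmetry. Set
\begin{equation}
\mu^*=\frac12-\frac1{2K},\qquad b=\Prob\Big[Z\leq\frac1{2K\sigma}\Big].
\end{equation}
Almost surely $K-\lceil K\theta\rceil=\lceil K-1-K\theta\rceil$. At $\mu=\mu^*$, therefore, $r$ and $K-r$ have the same law. It follows that $\Phi(1-h)=1-\Phi(h)$, that $\Psi$ is symmetric about $1/2$, and that $h_-=1-h_+$. Let $\rho_\pm$ be the values of $\rho(h_\pm)$ at $\mu=\mu^*$, and let $\bar\rho(\mu)$ be the supremum of $\rhom$ over all finite $K$-regular graphs.

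\begin{theorem}\label{thm:gauss}
For Gaussian thresholds with $\sigma>0$:
\begin{enumerate}
\item[(a)] If $\mu<\mu^*$, the networks of Theorem~\ref{thm:coupled} have $\liminf\rhom\geq\rho_+$.
\item[(b)] If $\mu>\mu^*$, every locally tree-like $K$-regular sequence has $\limsup\rhom\leq\rho_-$.
\item[(c)] If $\mu\geq\mu^*$, every agent of every $K$-regular graph adopts with probability at most $b$.
\item[(d)] We have $\rho_+>b$, so that $\bar\rho$ jumps at $\mu^*$, if $K\geq4$ is fixed and $\sigma$ is small enough, or if $\sigma<1/\sqrt{2\pi}$ is fixed and $K$ is large enough.
\item[(e)] For fixed $K\geq4$ and $\sigma\to0$, $\bar\rho(\mu)$ tends to $1$ if $\mu<\mu^*$ and to $0$ if $\mu>\mu^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a), (b) For $\mu<\mu^*$ we have $\Phi_\mu>\Phi_{\mu^*}$ on $[0,1]$, so $\Psi_\mu-\Psi_{\mu^*}$ is strictly increasing. Every maximiser of $\Psi_\mu$ is then at least as large as every maximiser of $\Psi_{\mu^*}$. Since $\rho(h)$ decreases with $\mu$, Theorem~\ref{thm:coupled} gives (a). The reverse inequalities and Theorem~\ref{thm:tree} give (b).

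(c) By monotonicity, take $\mu=\mu^*$. Let
\[
D_i=\max_{S\ni i}V(S)-\max_{S\not\ni i}V(S).
\]
If $i\in\A$, then $D_i\geq0$ by Lemma~\ref{lem:basic}. Regularity gives $V_{K-r}(\mathcal V\setminus S)=V_r(S)-V_r(\mathcal V)$. Replacing every $r_j$ by $K-r_j$ thus reverses the sign of $D_i$, so the law of $D_i$ is symmetric. Moreover $D_i+r_i$ lies in $\{0,\dots,K\}$ and does not depend on $r_i$. Hence
\[
\Prob[i\in\A]\leq\frac12+\frac12\Prob[D_i=0]\leq\frac12+\frac12\max_{0\leq m\leq K}\Prob[r=m]\leq b .
\]

(d) Work at $\mu=\mu^*$, and note that $\rho_+\geq\Phi(h_+)=h_+\geq1/2$. As $\sigma\to0$, the polynomial $\Phi$ tends to the probability $\Phi_0$ of winning a majority vote among $K-1\geq3$ voters, with ties broken by a fair coin. This limit satisfies $\Phi_0(h)>h$ on $(1/2,1)$ and $\Phi_0'(1)=0$. Hence $h_+\to1$, and eventually $\Phi'\leq1/2$ on $[h_+,1]$. The fixed-point equation then gives
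\[
1-h_+\leq2\,[1-\Phi(1)]=2\,\Prob\Big[Z>\frac{K-1}{2K\sigma}\Big],
\]
which is less than $1-b$ for small $\sigma$. If instead $K\to\infty$, then $\Phi(h)$ tends uniformly to $\Prob[Z\leq(h-1/2)/\sigma]$, whose slope at $1/2$ exceeds $1$. So $1/2$ does not maximise the limit of $\Psi/K$, and $\liminf h_+>1/2$, while $b\to1/2$.

(e) We have just seen that $\rho_+\to1$, which settles the case $\mu<\mu^*$. For $\mu>\mu^*$, put $a=\E(K/2-r)_+$ and $q=\Prob[r>K/2]$. The events $r<K/2$ and $r>K/2$ are tails of $K\theta$ that mirror each other about $(K-1)/2<K\mu$. Gaussian tail estimates therefore give $a\to0$ and $a\log(1/a)/q\to0$.

Let $\partial S$ be the edge boundary of $S$, and let $n(S)$ count the agents of $S$ with $r_i>K/2$. The potential $V(S)=\sum_{i\in S}(K/2-r_i)-|\partial S|/2$ does not decrease along the cascade. So $V(\A)\geq0$, which implies $\E|\partial\A|+\E\,n(\A)\leq2aN$. Every component of $\A$ contains a seed, so $\A$ is determined by $\partial\A$ and the set of seeds. Both have expected size $O(aN)$, so by subadditivity the Shannon entropy of $\A$ is $H(\A)=O(Na\log(1/a))$. For fixed $S$, the variable $f_S=q|S|/2-n(S)$ satisfies $\E e^{f_S}\leq1$. Jensen's inequality gives
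\[
\E f_\A-H(\A)\leq\log\sum_S\Prob[\A=S]\,\E e^{f_S}\leq0 .
\]
Thus $\rhom=O(a\log(1/a)/q)$, uniformly over all $K$-regular graphs.
\end{proof}

For $K=4$ and $\mu=\mu^*=3/8$, write $f_0=\Prob[r\leq0]$ and $f_1=\Prob[r\leq1]$. Then
\[
\Phi(h)-h=(1-2h)\big[f_0-(1+f_0-3f_1)\,h(1-h)\big].
\]
At $\sigma=0.1$ we have $f_0\approx8.8\cdot10^{-5}$ and $f_1\approx0.106$, so $h_-\approx1.3\cdot10^{-4}$. This yields $\rho_+>0.9998$, $\rho_-<0.0002$ and $b<0.895$, the values quoted in the Introduction.

Exchanging the two actions shows that the maximal equilibrium at mean $\mu$ has expected density $1-\rhom(1-\mu)$. The theorem therefore controls both edges of the equilibrium spectrum. For these parameters, \emph{equilibria of very low and very high coordination coexist on every large tree-like network when $3/8<\mu<5/8$, whereas on the coupled networks only one of the two kinds survives when $\mu<3/8$ or $\mu>5/8$.}

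\section{Conclusions}\label{sec:concl}

In the weak-disorder examples above, the interval between the cascade boundary and the exchange of stochastic stability found in Ref.~\cite{dallasta} consists of two parts. Below $\mu^*=1/2-1/(2K)$, the inefficient equilibria belong to the random graph, since they disappear on networks with the same degree and the same local structure. Above $\mu^*$ they are present on every tree-like network, and short cycles cannot restore the previous level of adoption. The width $1/(2K)$ of this second part is the cost of rounding the thresholds up to whole neighbours.

Several questions remain. We have not determined $\bar\rho(\mu)$ itself, and we do not claim that the constant $b$ is optimal. The construction in Corollary~\ref{cor:boot} activates all but a vanishing fraction of the agents. If every single agent is required to adopt, as in Refs.~\cite{rapaport,mitsche}, our lower bound still applies, but we have not shown that it is attained. The coupled networks are also very large, because the front starts from a rare fluctuation. Finally, regularity is used in the last step of the proof of Proposition~\ref{prop:lower}, and the optimal network with a prescribed heterogeneous degree distribution is unknown to us.

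\appendix

\section{Related literature on extremal cascades and spatial coupling}\label{app:lit}

The recursion $h=\Phi(h)$ goes back to the study of hysteresis in the random-field Ising model on the Bethe lattice \cite{dhar}, where its symmetric point also appears. Morris \cite{morris} showed that contagion with a common threshold is impossible above $1/2$. P\k{e}ski \cite{peski} obtained an equal-area criterion for random-utility games on networks of large degree, together with lattices that realise it. Our results are exact at each fixed degree, where the correction $1/(2K)$ is visible.

Rapaport, Suchan, Todinca and Verstraete \cite{rapaport} asked which graphs minimise the seed density needed by the strict majority rule, and proved that cubic graphs need at least $1/2$. They conjectured that random regular graphs are optimal among regular ones. Mitsche, P\'erez-Gim\'enez and Pra{\l}at \cite{mitsche} disproved this with regular graphs of large degree and arbitrarily small threshold. Corollary~\ref{cor:boot} gives the exact constant in every degree for almost complete activation.

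That spatial coupling moves an iterative threshold to the Maxwell point \cite{measson} was proved by Kudekar, Richardson and Urbanke \cite{kudekar}. The closest precedents of Theorem~\ref{thm:coupled} are the analysis of cores of coupled random graphs by Hassani, Macris and Urbanke \cite{hassani}, and Walzer's theorem \cite{walzer} that coupled hypergraphs can be peeled up to the orientability threshold. There the front starts from a sparser boundary. Kasai \cite{kasai} recently started it from a bounded shortened region in multidimensional codes. Our graphs are exactly regular and have no prepared region. The proof borrows the coupled potential and shift of Ref.~\cite{yedla}, the sliding of a compactly supported subsolution familiar from reaction--diffusion equations \cite{aronson}, and the exploration of Janson and Luczak \cite{janson}.

Proposition~\ref{prop:upper} is a case of the results of Refs.~\cite{lelargeO,leconte}, and App.~\ref{app:upper} is a short version of their zero-temperature argument. Ruozzi \cite{ruozzi} proved that the Bethe approximation bounds the partition function of an attractive model from below. That bound concerns a single realisation of the disorder, and its value depends on the graph. Proposition~\ref{prop:lower} instead compares the disorder average on any regular graph with that on the tree. Its proof replaces edges by random fields, as the interpolation method does for random graphs \cite{franz}, and controls the error on a fixed graph by a correlation inequality. We are not aware of an earlier proof of this bound or of Theorems~\ref{thm:all} and \ref{thm:gauss}.

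\section{Lower bound on the potential of an arbitrary regular graph}\label{app:lower}

We use the Ahlswede--Daykin inequality \cite{ahlswede} in the following form. Consider a product probability measure on a finite product of finite chains. If events $E,E',F,F'$ satisfy $x\wedge x'\in F$ and $x\vee x'\in F'$ for all $x\in E$ and $x'\in E'$, then $\Prob[E]\Prob[E']\leq\Prob[F]\Prob[F']$. Here $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

\begin{lemma}\label{lem:cut}
Let $H$ be a finite graph with independent, finitely supported integer thresholds, not necessarily identically distributed. Let $uv$ be an edge and $h\in[0,1]$. There are $s,t\in[0,1]$ with $s+t=2h$ and the following property. If $H'$ is obtained by deleting $uv$ and subtracting from $r_u$ and $r_v$ new independent Bernoulli variables $y$ and $z$ with means $s$ and $t$, then
\[
\E V^*(H)\geq\E V^*(H')-st .
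\]
\end{lemma}

\begin{proof}
Let $V_0$, $V_0^*$ and $S_0$ be the potential, its maximum and its largest maximiser on $H-uv$, with the original thresholds. Let $\xi$ and $\eta$ be the indicators of $u\in S_0$ and $v\in S_0$. Denote by $E_{11}$, $E_{10}$ and $E_{01}$ the events that $(\xi,\eta)$ takes the indicated value. Let $E_{00}$ be the event that $\xi=\eta=0$ \emph{and} every set containing both $u$ and $v$ has $V_0\leq V_0^*-2$. Write $P_{ij}=\Prob[E_{ij}]$.

Take threshold vectors $r\in E_{10}$ and $r'\in E_{01}$. By Lemma~\ref{lem:basic}(ii), $r\wedge r'\in E_{11}$, and neither $u$ nor $v$ belongs to $S_0(r\vee r')$. Let $T$ contain $u$ and $v$, and evaluate potentials with the thresholds $r\vee r'$. Intersecting $T$ with $S_0(r)$ removes $v$ and keeps $u$. Intersecting the result with $S_0(r')$ removes $u$. By Lemma~\ref{lem:basic}(ii), each step gains at least one unit. So $r\vee r'\in E_{00}$, and
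\begin{equation}\label{eq:ad}
P_{10}P_{01}\leq P_{11}P_{00}.
\end{equation}

Any set not contained in $S_0$ has $V_0\leq V_0^*-1$. This gives the following bounds, where $\Delta=V^*(H)-V^*(H')+yz$:
\[
\begin{array}{c|ccccc}
 & E_{11} & E_{10} & E_{01} & E_{00} & \text{otherwise}\\ \hline
V^*(H)-V_0^*\ \geq & 1&0&0&0&0\\
V^*(H')-V_0^*\ \leq & y+z & y & z & 0 & yz\\
\Delta\ \geq & \ (1-y)(1-z)\ & \ -y(1-z)\ & \ -(1-y)z\ & \ yz\ & 0
\end{array}
\]
Let $E$ be the union of the four events. Averaging over $y$ and $z$,
\[
\E\Delta\geq\E\big[(\eta-s)(\xi-t)\,\mathbf 1_E\big].
\]
If $\Prob[E]=0$, take $s=t=h$. Otherwise \eqref{eq:ad} says that $\xi$ and $\eta$ have nonnegative covariance given $E$. With $\bar\xi$ and $\bar\eta$ their conditional means, we obtain $\E\Delta\geq\Prob[E]\,(\bar\eta-s)(\bar\xi-t)$. The broken line from $(0,0)$ through $(\bar\eta,\bar\xi)$ to $(1,1)$ contains a point $(s,t)$ with $s+t=2h$, and at that point the product is nonnegative.
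\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix $h$ and apply Lemma~\ref{lem:cut} to all edges in turn. The thresholds remain independent at every step. At the end the agents are isolated, and agent $i$ has received $K$ Bernoulli variables with means $\vec s_i=(s_{ij})_{j\sim i}$, where $s_{ij}+s_{ji}=2h$. Put
\[
\psi(\vec s\,)=\E(y_1+\dots+y_K-r)_+,\qquad \chi(\vec s\,)=\psi(\vec s\,)+\tfrac12|\vec s\,|^2,
\]
where the $y_k$ are independent Bernoulli variables with means $s_k$. Since $s_{ij}s_{ji}=2h^2-(s_{ij}^2+s_{ji}^2)/2$,
\begin{equation}\label{eq:decoupled}
\E V^*\geq\sum_i\psi(\vec s_i)-\sum_{ij\in\mathcal E}s_{ij}s_{ji}=\sum_i\chi(\vec s_i)-KNh^2 .
\end{equation}
The function $\psi$ is symmetric and affine in each variable, and its mixed derivative is $c=\partial_1\partial_2\psi=\Prob[y_3+\dots+y_K=r-1]\leq1$. Replacing $s_1$ and $s_2$ by their average changes $\chi$ by $(c-1)(s_1-s_2)^2/4\leq0$. Repeated averaging of pairs therefore gives
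\[
\chi(\vec s\,)\geq\chi(\bar s,\dots,\bar s)=\Psi(\bar s)+K\bar s^2,
\]
where $\bar s$ is the mean of the coordinates. The right side is convex in $\bar s$, because its derivative is $K[\Phi(\bar s)+\bar s]$. The average of $\bar s_i$ over all agents is $h$. By Jensen's inequality, \eqref{eq:decoupled} is at least $N\Psi(h)$.
\end{proof}

\section{Upper bound on the potential of a locally tree-like graph}\label{app:upper}

We prove Proposition~\ref{prop:upper}. Divide each edge $ij$ into nonnegative shares $\alpha_{ij}$ and $\alpha_{ji}$, with sum $1$, assigned to $i$ and $j$ respectively. Since $e(S)\leq\sum_{i\in S}\sum_{j\sim i}\alpha_{ij}$,
\begin{equation}\label{eq:dual}
V^*\leq\sum_i\Big(\sum_{j\sim i}\alpha_{ij}-r_i\Big)_+ .
\end{equation}
We construct good shares on the infinite $K$-regular tree by message passing.

Fix $\gamma\in(0,1)$. Consider a node with threshold $r$ that receives messages $q_1,\dots,q_K\in[\gamma,1]$. Give each $J\subseteq\{1,\dots,K\}$ the weight $\omega(J)=\gamma^{(r-|J|)_+}q^J$, where $q^J=\prod_{k\in J}q_k$, and let $\langle\cdot\rangle$ be the corresponding normalised average. The message sent back along edge $k$ is
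\begin{equation}\label{eq:msg}
q_k'=\frac{\sum_{J\not\ni k}\gamma^{(r-|J|)_+}\,q^J}{\sum_{J\not\ni k}\gamma^{(r-|J|-1)_+}\,q^J}\in[\gamma,1].
\end{equation}
It does not involve $q_k$. The node takes the share $\alpha_k=q_k/(q_k+q_k')=\langle\mathbf 1_{k\in J}\rangle$ of edge $k$. The two shares of an edge then sum to $1$, and $\sum_k\alpha_k=\langle|J|\rangle$.

By the Schauder--Tychonoff theorem, some law $\nu_\gamma$ on $[\gamma,1]$ is reproduced by \eqref{eq:msg} when the inputs are independent with that law. For each finite subtree, put independent $\nu_\gamma$-distributed messages on the edges entering it, and compute the other messages from \eqref{eq:msg}. These laws are consistent. They define an automorphism-invariant process of messages and i.i.d.\ thresholds on the tree.

Replace each share by its conditional expectation given the thresholds within distance $R$ of its edge. This is a local rule. We use it on every edge of a finite graph whose neighbourhood is a tree, and split the remaining edges equally. Take the limit along the sequence of graphs in \eqref{eq:dual}, and then let $R\to\infty$. Martingale convergence and Jensen's inequality give
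\begin{equation}\label{eq:cost}
\limsup\E[V^*/N]\leq\E\big(\langle|J|\rangle-r\big)_+ ,
\end{equation}
where $q_1,\dots,q_K$ are independent with law $\nu_\gamma$.

Now let $\gamma\to0$ along a sequence for which $\nu_\gamma$ converges weakly to a law $\nu$ on $[0,1]$. Couple the independent inputs so that they converge almost surely. Let $B$ be the set of indices with a positive limit, and put $h=\nu((0,1])$, so that $|B|$ is distributed as $B_K(h)$.

If $|B\setminus\{k\}|\geq r$, both sums in \eqref{eq:msg} have positive limits, and so does $q_k'$. Otherwise $q_k'\to0$. Indeed, a term of the numerator with $|J|<r$ is $\gamma$ times the corresponding term of the denominator. A term with $|J|\geq r$ has some $l\in J\setminus B$, and it is $q_l$ times the term of the denominator indexed by $J\setminus\{l\}$. Thus the event $\{k\in B,\ |B|>r\}$ occurs exactly when the limits of $q_k$ and $q_k'$ are both positive. These limits are independent with law $\nu$, so by symmetry
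\[
\E\big[\lim(1-\alpha_k);\ k\in B,\ |B|>r\big]=h^2/2 .
\]

If $|B|\leq r$, every $J$ with $|J|>r$ contains some $l\notin B$, and $\omega(J)/\omega(J\setminus\{l\})=q_l\to0$. Hence $(\langle|J|\rangle-r)_+\to0$. If $|B|>r$, the weights concentrate on sets $J\subseteq B$ with $|J|\geq r$, and
\[
\big(\langle|J|\rangle-r\big)_+\to|B|-r-\sum_{k\in B}\lim(1-\alpha_k).
\]
By bounded convergence, the right side of \eqref{eq:cost} tends to $\E(|B|-r)_+-Kh^2/2=\Psi(h)\leq\max\Psi$. \qed

\section{Construction and analysis of the coupled networks}\label{app:coupled}

We prove Theorem~\ref{thm:coupled}. Fix a small $\eps>0$. We choose, in this order, integers $w\geq1/\eps$ and $\ell\geq4w/\eps$, a large even integer $n\geq1/\eps$, and a large integer $L$. All of them depend only on $K$ and $\eps$. Put
\[
h_\eps=\min\{h:\Psi(h)\geq\max\Psi-4K\eps\}.
\]
We shall show that $\rhom\geq\rho(h_\eps)-5\eps$ whenever $\Prob[r\leq0]\geq\eps$. Since $h_\eps\to h_-$ as $\eps\to0$, this proves the theorem.

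\subsection{The graph}

Consider the torus $(\mathbb Z/L\mathbb Z)^2$ with the maximum distance, and let $Q=\{-w,\dots,w\}^2$. Every site carries a \emph{block} of agents and a \emph{pool} of half-edges. For each site $x$ and each $(d_1,\dots,d_K)\in Q^K$, block $x$ contains $n$ agents whose $k$-th half-edge lies in pool $x+d_k$, for $k=1,\dots,K$. Each pool then has $M=nK|Q|^K$ half-edges. Match them uniformly at random, independently in different pools.

Call an agent \emph{defective} if she is incident to a loop or a multiple edge. Delete the loops and merge the multiple edges. The number of missing half-edges is even, so we can group them in pairs. To each pair attach a new copy of the complete graph on $K+1$ nodes with one edge removed, through the two ends of that edge. The result is simple and $K$-regular. The added nodes can only enlarge the cascade, so we ignore their effect on it.

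When the ball of radius $R$ around an agent is explored, the probability of closing a cycle is $O_{K,R}(1/n)$. Hence the graphs are locally tree-like as $\eps\to0$. For large $n$, the expected number of added nodes is at most $\eps$ times the number of original ones.

\subsection{A droplet that can move}

For a profile $g$ with values in $[0,1]$, let $(Wg)_x$ be its average over $x+Q$, and define $Tg=W\Phi(Wg)$, with $\Phi$ applied at each site. The map $T$ is monotone and commutes with translations. The values of $Tg$ at nearest-neighbour sites differ by at most $1/(2w+1)\leq\eps$.

\begin{lemma}\label{lem:drop}
There is $g:\mathbb Z^2\to[0,1]$, supported within distance $\ell$ of the origin, such that $g_0\geq h_\eps$ and $g_z\leq(Tg)_z-3\eps$ wherever $g_z>0$.
\end{lemma}

\begin{proof}
Let $F(x)=\int_0^x\Phi$, which is convex, and $A(x)=F(x)-x^2/2=[\Psi(x)-\Psi(0)]/K$. Among the profiles supported in a square $\Lambda$ of $\ell^2$ sites, let $g$ maximise
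\[
U(g)=\sum_{z\in\mathbb Z^2}\Big[F\big((Wg)_z\big)-\tfrac12g_z^2-3\eps g_z\Big].
\]
The derivative with respect to $g_z$ is $(Tg)_z-g_z-3\eps$, and it must be nonnegative wherever $g_z>0$. Comparison with the profile equal to $h_-$ on $\Lambda$ gives
\[
U(g)\geq\ell^2[A(h_-)-3\eps]-4w\ell\geq\ell^2[\max A-4\eps].
\]
By convexity of $F$, we also have $U(g)\leq\sum_{z\in\Lambda}A(g_z)$. Some site therefore has $A(g_z)\geq\max A-4\eps$, and hence $g_z\geq h_\eps$. Translate that site to the origin.
\end{proof}

For large $L$ we regard $g$ as a profile on the torus, and write $g^a$ for its translate by $a$.

\subsection{Revealing the graph along the cascade}

We may raise negative thresholds to $0$, which changes $\Psi$ only by a constant. Since $\Prob[r=0]\geq\eps$, the thresholds can be generated in two steps. Each agent is \emph{planted} with probability $\eps$, in which case $r_i=0$. Otherwise $r_i=\tilde r_i$, where the $\tilde r_i\geq0$ are i.i.d.\ and are drawn for all agents. Thus $r_i\leq\tilde r_i$. The functions defined from the law of $\tilde r$ satisfy $\tilde\Phi\geq\Phi-\eps$, $\tilde\rho\geq\rho-\eps$ and $\tilde Th\geq Th-\eps$.

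Give every half-edge an independent uniform \emph{mark} in $(0,1)$, and give every pool a \emph{level}, initially $0$. At first only the seeds are active. As long as some active agent has an unmatched half-edge, perform the following step:
\begin{enumerate}
\item Select the first such half-edge in a fixed order.
\item Match it to the half-edge of smallest mark among the other unmatched ones in its pool, and raise the level of the pool to that mark.
\item Activate any agent $i$ that now has at least $r_i$ distinct active neighbours.
\end{enumerate}
When this stops, all active agents belong to $\A$. Let $\hat h_z$ be the level of pool $z$ at that moment. Then complete the matchings by step 2, selecting the first unmatched half-edge each time.

The selection never uses the marks of unmatched half-edges. Given the thresholds and the history, these marks are therefore independent and uniform above the levels of their pools. This has two consequences.

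First, each partner is uniform among the available half-edges. The final matchings are thus uniform, mutually independent and independent of the thresholds, as required.

Second, let $0=\lambda_0<\dots<\lambda_{M/2}$ be the successive levels of a pool. Given the thresholds and the history, $-\log(1-\lambda_{j+1})+\log(1-\lambda_j)$ is exponential with mean $1/(M-2j-1)$. Hence the level sequences of different pools are independent of each other and of the thresholds. When $2j/M$ stays away from $1$, the variable $-\log(1-\lambda_j)$ has mean $-\frac12\log(1-2j/M)+o(1)$ and variance $o(1)$. By monotonicity in $j$,
\begin{equation}\label{eq:death}
\max_j\big|(1-\lambda_j)^2-(1-2j/M)\big|\to0\quad\text{in probability as }n\to\infty .
\end{equation}

For a profile $h$, call a half-edge \emph{low} if its mark is at most the value of $h$ at its pool. Let $X_z(h)$ be the fraction of half-edges in pool $z$ that are not low and whose owner $i$ has fewer than $\tilde r_i$ low half-edges. Let $Y_z(h)$ be the fraction of agents $i$ in block $z$ with at least $\tilde r_i$ low half-edges. For deterministic $h$,
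\[
\E X_z(h)=(1-h_z)\big[1-(\tilde Th)_z\big],\qquad \E Y_z(h)=\tilde\rho\big((Wh)_z\big).
\]
Both variables have variance $O(1/n)$, are monotone in $h$, and depend only on the values of $h$ within distance $2w$ of $z$. Their means are $K$-Lipschitz in the maximum norm. Using a finite grid of profiles, we see that they converge in probability to their means uniformly in $h$.

Call a site $z$ \emph{good} if the following three conditions hold.
\begin{enumerate}
\item[(G1)] The maximum in \eqref{eq:death} for pool $z$ is at most $\eps^2/3$.
\item[(G2)] For every $h$, both $X_z(h)$ and $Y_z(h)$ are within $\eps^2/3$ of their means.
\item[(G3)] Defective agents own at most a fraction $\eps^2/3$ of pool $z$, and form at most a fraction $\eps^2/3$ of block $z$.
\end{enumerate}
Given the set of planted agents, each condition fails with probability at most some $\delta_n\to0$, uniformly in that set, in $L$ and in the threshold law.

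\begin{lemma}\label{lem:super}
If $z$ is good, then $\hat h_z\geq(T\hat h)_z-2\eps$, and the active fraction of block $z$ is at least $\rho((W\hat h)_z)-2\eps$.
\end{lemma}

\begin{proof}
Consider the moment when the cascade stops. Every half-edge that is low for $\hat h$ is matched, and every matched half-edge of an inactive agent leads to an active agent. An inactive agent who is not defective thus has fewer than $r_i\leq\tilde r_i$ low half-edges. Together with (G2) and (G3), this proves the second claim.

Every unmatched half-edge belongs to an inactive agent and is not low. So the unmatched fraction of pool $z$ is at most $X_z(\hat h)+\eps^2/3$. By (G1) and (G2),
\[
(1-\hat h_z)^2\leq(1-\hat h_z)\big[1-(\tilde T\hat h)_z\big]+\eps^2 .
\]
With $d=(\tilde T\hat h)_z-\hat h_z$, this reads $(1-\hat h_z)\,d\leq\eps^2$. Since $d\leq1-\hat h_z$, we get $d\leq\eps$, which gives the first claim.
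\end{proof}

\subsection{Nucleation and propagation}

Call a site \emph{open} if all sites within distance $\ell+w$ of it are good, and \emph{closed} otherwise. Call it a \emph{nucleus} if all agents in the blocks within that distance are planted.

Suppose that $a_0$ is an open nucleus. The pools within distance $\ell$ of $a_0$ are fully matched when the cascade stops, so their levels are at least $1-\eps$ by (G1). As $g\leq1-3\eps$, we have $\hat h\geq g^{a_0}$.

Next suppose that $\hat h\geq g^a$, that $a'$ is a nearest neighbour of $a$, and that all sites within distance $\ell$ of $a'$ are good. Wherever $g^{a'}_z>0$, Lemmas~\ref{lem:super} and \ref{lem:drop} give
\[
\hat h_z\geq(T\hat h)_z-2\eps\geq(Tg^a)_z-2\eps\geq(Tg^{a'})_z-3\eps\geq g^{a'}_z .
\]
So $\hat h\geq g^{a'}$. If a path of open sites joins $a_0$ to $x$, we can therefore slide the droplet to $x$, and then to every site of $x+Q$. It follows that $\hat h\geq h_\eps$ on $x+Q$, and the active fraction of block $x$ is at least $\rho(h_\eps)-2\eps$.

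It remains to find such paths. Condition on the planted agents. For each of (G1)--(G3) separately, the events that it closes given sites are independent if those sites are more than $2\ell+6w$ apart. Any $m$ sites contain at least $m/C$ sites with this separation, for a constant $C=C(\ell,w)$. If they are all closed, a third of them are closed by the same condition. After enlarging $C$, a given set of $m$ sites is therefore closed with probability at most $3\cdot2^m(C\delta_n)^{m/(3C)}\leq\beta_n^m$, where $\beta_n\to0$.

Cut the torus open into a square. In a square, a minimal set of sites separating two given sites is connected once diagonal neighbours are counted as adjacent \cite{timar}. Hence, if no open path joins $x$ to $a_0$, there is such a connected set of $m\geq1$ closed sites within distance $m$ of one of them. Indeed, a smaller separating set fits in a rectangle that does not span the square, and this rectangle must contain one of the two sites. At most $64^m$ connected sets of size $m$ contain a given site. The probability that there is no open path is thus at most
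\[
\sum_{m\geq1}2(2m+1)^2(64\beta_n)^m .
\]
Choose $n$ so that this is at most $\eps$. The choice does not depend on $L$.

Finally, choose $L$ so large that a nucleus exists with probability at least $1-\eps$. This is possible because distant sites are nuclei independently, with a positive probability that does not depend on $L$. Let $a_0$ be the first nucleus in a fixed order, so that it is determined by the planted agents. Every block then has active fraction at least $\rho(h_\eps)-2\eps$ with probability at least $1-2\eps$. Accounting for the added nodes, $\rhom\geq\rho(h_\eps)-5\eps$. \qed

\end{document}
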